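# The Lagrange principle for super minimizers in multiobjective optimization with merely continuous data

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove multiplier rules in weighted-sum form for vector objectives that are only continuous. Criticality is understood in the sense of the weak slope, or in a stronger sense defined by a prescribed gauge. On a locally compact metric space, every isolated super minimizer is a limit of exact critical points of weighted sums of the objectives. The weights are bounded, and they can be taken uniformly positive when the dual ordering cone has interior points. No qualification condition is needed, and the image space is an arbitrary Banach space. Consequences include an Arrow–Barankin–Blackwell theorem for compact problems without convexity and a Lagrange multiplier rule for strict minimizers of continuous finite-dimensional programs. On complete metric spaces an approximate rule holds for all super minimizers, provided that the objective locally has relatively compact range. Examples show that isolation in the exact rule and compactness in the approximate rule cannot be dropped, and that Fréchet subgradients cannot replace the weak slope.

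**Keywords** Multiobjective optimization · Super efficiency · Lagrange multipliers · Non-Lipschitzian data · Weak slope · Scalarization

**Mathematics Subject Classification** 90C29 · 49J52 · 58E05

## 1 Introduction

We study the multiobjective problem

$$\text{minimize } f(x)\ \text{ subject to } x\in\Omega, \tag{1.1}$$

where $\Omega$ is a metric space, $f:\Omega\to Z$ is *continuous*, and the Banach space $Z$ is ordered by a closed convex cone $\Theta$. Put

$$\Theta^+:=\{z^*\in Z^*\mid \langle z^*,\theta\rangle\ge0\ \ \forall\theta\in\Theta\},\qquad \Theta^\#:=\{z^*\in Z^*\mid \langle z^*,\theta\rangle>0\ \ \forall\theta\in\Theta\setminus\{0\}\}.$$

A point $\bar x$ is a *Pareto minimizer* if $f(x)-f(\bar x)\in-\Theta$ implies $f(x)=f(\bar x)$. It is a *super minimizer* with constant $M>0$ if

$$\|f(x)-f(\bar x)\|\le M\operatorname{dist}\big(f(x)-f(\bar x),-\Theta\big)\quad\text{for all }x. \tag{1.2}$$

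The latter notion is due to Borwein and Zhuang [5]; for the form (1.2) see [3, Lemma 3.2]. Local versions are obtained by restricting $x$ to a neighborhood of $\bar x$. We call $\bar x$ *isolated* if $f(x)\ne f(\bar x)$ for all $x\neq\bar x$ near $\bar x$.

Bao and Mordukhovich [3] proved that a local super minimizer satisfies

$$0\in D^*_Nf(\bar x)(z^*)+N(\bar x;\Omega)\quad\text{for some }z^*\in\operatorname{int}\Theta^+. \tag{1.3}$$

They work in Asplund spaces, with $\operatorname{int}\Theta^+\neq\emptyset$ and under normal compactness and qualification conditions. If $f$ is locally Lipschitzian and $\dim Z<\infty$, the coderivative in (1.3) is the subdifferential of $\langle z^*,f\rangle$; see [20]. Then (1.3) is the *Lagrange principle*: one weighted sum of the objectives is stationary.

Without the Lipschitz property this interpretation is lost. Condition (1.3) becomes a statement about normals to the graph of $f$. The fuzzy multiplier rules for non-Lipschitzian programs [4,16,21] differentiate the individual data at different points. Halkin's rule [10] allows continuous data but requires differentiability at the solution. The critical point theory of continuous vector mappings [7,17] deforms all the objectives simultaneously and does not produce weights.

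This raises a basic question. *If the data are only continuous, must some weighted sum have a critical point near a solution?* We answer it using the *weak slope* of Degiovanni and Marzocchi [8]; see also [12,14]. The main results are as follows.

- If $\Omega$ is locally compact, each isolated local super minimizer is a limit of *exact* critical points of weighted sums. The weights obey the bounds found in [3] for coderivative multipliers (Theorem 3.3). The critical points can be required to resist descent at any prescribed rate, however slow. This gives information beyond (1.3) even for polynomials.
- If $\Omega$ is compact and $\Theta^\#\ne\emptyset$, each Pareto value is a limit of values of $f$ at critical points of strictly positive weighted sums (Corollary 3.4). Thus the density theorem of Arrow, Barankin and Blackwell [2] survives the loss of convexity, with *linear* weights, once minimizers are replaced by critical points.
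- Each strict local minimizer of a continuous program on a locally compact space, with finitely many equality and inequality constraints, is a limit of critical points of Lagrangians (Corollary 3.5).
- If $\Omega$ is complete and $f$ locally has relatively compact range, an approximate rule holds at every local super minimizer (Theorem 4.2).

We know of no earlier multiplier rule in weighted-sum form for arbitrary continuous data. The obstacle is that a small change of the weights is a non-Lipschitzian perturbation, so a descent deformation for one weighted sum need not work for any other. We therefore combine homological information, and not the deformations themselves.

Several ingredients have precedents. The homology of sublevel sets of linear combinations is used for quadratic mappings by Agrachev and Lerario [1]. Treating two functions at a time recalls Komiya's proof of Sion's theorem [15], and acyclicity hypotheses are familiar in topological minimax theory [18]. Our pairs of sublevel sets are inspired by microlocal Morse theory [13]. Vichery [22] used that theory to define a subdifferential of continuous functions, with a sum rule for Lipschitzian ones.

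Section 2 collects the tools. Section 3 proves a variational principle and derives the exact conditions from it. Section 4 treats complete spaces and relates the results to coderivatives and subgradients.

We write $B(x,r)$ for open balls and $\{\varphi<s\}$ for $\{x\in\Omega\mid\varphi(x)<s\}$. Homology is singular, with coefficients in $\mathbb Z/2$. All real functions on $\Omega$ are continuous.

## 2 Basic tools of nonsmooth critical point theory

A *gauge* is a function $\gamma:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

**Definition 2.1** (critical points) A point $x\in\Omega$ is *$\gamma$-regular* for $\varphi:\Omega\to\mathbb R$ if there are $c,r>0$ and a continuous mapping $H:B(x,r)\times[0,r]\to\Omega$ such that

$$d(H(y,t),y)\le t,\qquad \varphi(H(y,t))\le\varphi(y)-c\,\gamma(t)\quad\text{for all }y,t. \tag{2.1}$$

Otherwise $x$ is *$\gamma$-critical*. For $\gamma(t)=t$ we simply say *critical*. In that case the supremum of the admissible numbers $c$, or $0$ if there are none, is the *weak slope* $|d\varphi|(x)$.

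These notions are local. Being $\gamma$-critical is unaffected by adding a constant to $\varphi$ or multiplying it by a positive number, and it is a stronger property for a smaller gauge.

On an open subset of a Banach space, $|d\varphi|(x)=\|\nabla\varphi(x)\|$ for $C^1$ functions, and critical points of locally Lipschitzian functions are Clarke stationary [8]. Critical points of a convex function on a convex set are minimizers, as one sees by moving toward a point with a smaller value.

**Lemma 2.2** (deformation of compact sets) *Let $S\subset\Omega$ be a nonempty compact set of $\gamma$-regular points of $\varphi$. Then there are $L,c,t_0>0$ and a continuous mapping $D:\Omega\times[0,t_0]\to\Omega$ such that*

$$d(D(x,t),x)\le Lt,\qquad \varphi(D(x,t))\le\varphi(x),$$

*and $\varphi(D(x,t))\le\varphi(x)-c\gamma(t)$ whenever $x\in S$.*

*Proof* Cover $S$ by balls $B(x_i,r_i/4)$, $i=1,\dots,L$, where $r_i,c_i,H_i$ are given by (2.1) at $x_i$. Choose continuous $\chi_i:\Omega\to[0,1]$ equal to $1$ on $B(x_i,r_i/2)$ and to $0$ outside $B(x_i,3r_i/4)$. Put $D_i(x,t):=H_i(x,t\chi_i(x))$ on $B(x_i,r_i)$ and $D_i(x,t):=x$ elsewhere.

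For $t\le t_0:=\min_i r_i/(4L)$, let $D(\cdot,t)$ be the composition of the mappings $D_i(\cdot,t)$. Each factor moves points by at most $t$ and does not increase $\varphi$. A point of $B(x_i,r_i/4)$ is still in $B(x_i,r_i/2)$ when the $i$th factor is applied. Hence $c:=\min_i c_i$ works. □

In Section 4 we use the following result of Corvellec, Degiovanni and Marzocchi [6, Theorem 2.11].

**Lemma 2.3** (quantitative deformation) *Let $\Omega$ be complete, let $A\subset\Omega$ be closed, and let $\delta,\sigma>0$. Suppose that $|d\varphi|(x)>\sigma$ whenever $\operatorname{dist}(x,A)\le\delta$. Then there is a continuous mapping $D:\Omega\times[0,\delta]\to\Omega$ with $d(D(x,t),x)\le t$ and $\varphi(D(x,t))\le\varphi(x)$, and with $\varphi(D(x,t))\le\varphi(x)-\sigma t$ for $x\in A$.*

We now introduce a homological substitute for descent. Given $\varphi$, a function $\psi\ge0$, and $s\in\mathbb R$, consider the pair of open sets

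$$P_s(\varphi,\psi):=\big(\{\varphi<\psi+s\},\ \{\varphi<s\}\big).$$

Unions, intersections and inclusions of pairs are understood componentwise.

**Definition 2.4** (null pairs) For $\eta\ge0$ we say that $(\varphi,\psi)$ is *$\eta$-null* if the homomorphism

$$H_*(P_s(\varphi,\psi))\to H_*(P_{s+\eta}(\varphi,\psi))$$

induced by inclusion is zero for every $s\in\mathbb R$.

This property persists when $\eta$ is increased or a constant is added to $\varphi$.

**Lemma 2.5** (calculus of null pairs)

(i) *If $(\varphi,\psi)$ is $\eta$-null for every convex combination $\varphi$ of $\varphi_1,\dots,\varphi_N$, then $(\max_i\varphi_i,\psi)$ is $2^{N-1}\eta$-null.*

(ii) *If $(\varphi_1,\psi)$, $(\varphi_2,\psi)$ and $(\max\{\varphi_1,\varphi_2\},\psi)$ are $\eta$-null, then $(\min\{\varphi_1,\varphi_2\},\psi)$ is $2\eta$-null.*

(iii) *If $(\varphi,\psi_1)$ is $\eta_1$-null and $(\varphi-\psi_1,\psi_2)$ is $\eta_2$-null, then $(\varphi,\psi_1+\psi_2)$ is $(\eta_1+\eta_2)$-null.*

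*Proof* For pairs $P,Q$ of open sets we use the relative Mayer–Vietoris sequence [11, Sect. 2.2]

$$H_q(P)\oplus H_q(Q)\to H_q(P\cup Q)\xrightarrow{\ \Delta\ }H_{q-1}(P\cap Q),$$

which is exact and natural with respect to inclusions.

(i) We use induction, the case $N=1$ being trivial. For $N\ge2$ and $t\in[0,1]$ put

$$g_t:=\max\{(1-t)\varphi_1+t\varphi_2,\ \varphi_3,\dots,\varphi_N\},\qquad P^t_s:=P_s(g_t,\psi).$$

By the induction hypothesis each $(g_t,\psi)$ is $\eta'$-null, where $\eta':=2^{N-2}\eta$. Since $\min\{g_0,g_1\}\le g_t\le\max\{g_0,g_1\}=\max_i\varphi_i$, we have

$$P_s(\max_i\varphi_i,\psi)=P^0_s\cap P^1_s\subset P^t_s\subset P^0_s\cup P^1_s.$$

Let $\alpha$ be a relative cycle of $P^0_s\cap P^1_s$. For each $t$ there is a chain $c$ in the first set of $P^t_{s+\eta'}$ such that $\partial c-\alpha$ is a chain in the second set. Chains have compact supports, and $g_t(x)$ is jointly continuous in $(t,x)$. So the same $c$ works for all nearby parameters. Hence there are $0=t_0<\dots<t_J=1$ and chains $c_1,\dots,c_J$ such that $c_j$ works for all $t\in[t_{j-1},t_j]$.

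The difference $c_j-c_{j+1}$ is a relative cycle of $P^{t_j}_{s+\eta'}$. It is therefore homologous to zero in $P^{t_j}_{s+2\eta'}$. Summing over $j$ gives

$$[c_1-c_J]=0\quad\text{in }H_*\big(P^0_{s+2\eta'}\cup P^1_{s+2\eta'}\big).$$

Now $c_1$ is a chain of $P^0_{s+2\eta'}$, $c_J$ is a chain of $P^1_{s+2\eta'}$, and both have relative boundary $\alpha$. By the definition of $\Delta$ this means $\Delta[c_1-c_J]=[\alpha]$. Thus $[\alpha]=0$ in $H_*(P^0_{s+2\eta'}\cap P^1_{s+2\eta'})$, as required.

(ii) The pair of the minimum is the union of the pairs of $\varphi_1$ and $\varphi_2$, and the pair of the maximum is their intersection. Take a class $\xi$ of the union at level $s$. Then $\Delta\xi$ vanishes at level $s+\eta$. At that level $\xi$ therefore comes from the direct sum, so it vanishes at level $s+2\eta$.

(iii) The triple $\{\varphi<s\}\subset\{\varphi<\psi_1+s\}\subset\{\varphi<\psi_1+\psi_2+s\}$ gives the exact sequence

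$$H_*(P_s(\varphi,\psi_1))\to H_*(P_s(\varphi,\psi_1+\psi_2))\to H_*(P_s(\varphi-\psi_1,\psi_2)).$$

A class of the middle group comes from the left group after a shift by $\eta_2$. It vanishes after a further shift by $\eta_1$. □

## 3 Exact weighted-sum conditions for super minimizers

The results of this section rest on the following principle. The mapping $h$ in it serves both to perturb the function and to locate the critical point.

**Theorem 3.1** (variational principle for maxima of continuous functions) *Let $\Omega$ be compact, let $h:\Omega\to\mathbb R^p$ be continuous, and let $\bar x$ minimize $g:=\max\{\varphi_1,\dots,\varphi_N\}$ on $\Omega$. Then for every gauge $\gamma$ and every $\varepsilon>0$ there are a convex combination $\varphi$ of the $\varphi_i$, a vector $a\in\mathbb R^p$, and a $\gamma$-critical point $x$ of $\varphi+\langle a,h\rangle$ such that*

$$\|a\|_1\le\varepsilon,\qquad \|h(x)-h(\bar x)\|_\infty\le\varepsilon.$$

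*Proof* We may assume that $g(\bar x)=0$ and $h(\bar x)=0$. Put

$$\psi:=\max\{\varepsilon-\|h\|_\infty,\,0\},\qquad C:=2^{2p+1}.$$

*Step 1: change of scale.* Let $\Phi:\Omega\to\mathbb R$, let $\omega,\delta>0$, and let $J\in\mathbb N$. We claim the following.

$(*)$ If $\big(\Phi+\langle b,h\rangle,\frac\delta J\psi\big)$ is $\frac{\omega\delta}J$-null whenever $\|b\|_1\le\delta$, then $(\Phi,\delta\psi)$ is $C\omega\delta$-null.

Write $\psi':=(\delta/J)\psi$ and $\eta:=\omega\delta/J$. For $0\le\beta\le\delta$ we have

$$\Phi-\beta\psi=\min\{\Phi,G\},\qquad G:=\max_{1\le j\le p,\ \pm}\big(\Phi\pm\beta h_j-\beta\varepsilon\big).$$

Each convex combination of $\Phi$ and the $2p$ functions defining $G$ has the form $\Phi+\langle b,h\rangle+\text{const}$ with $\|b\|_1\le\delta$. By Lemma 2.5(i), the pairs $(\Phi,\psi')$, $(G,\psi')$ and $(\max\{\Phi,G\},\psi')$ are $2^{2p}\eta$-null. By Lemma 2.5(ii), $(\Phi-\beta\psi,\psi')$ is $C\eta$-null.

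Apply this with $\beta=j\delta/J$ for $j=0,\dots,J-1$, and use Lemma 2.5(iii) repeatedly. It follows that $(\Phi,J\psi')$ is $JC\eta$-null, which is $(*)$. The essential point is that $C$ does not depend on $J$.

*Step 2: choice of the weights.* Put $\omega_k:=\varepsilon2^{-N}C^{1-k}$. By uniform continuity there are $t_k\in(0,1/k]$ such that

$$d(x,y)\le kt_k\ \Longrightarrow\ \|h(x)-h(y)\|_\infty\le\omega_k/3. \tag{3.1}$$

Next choose numbers $\delta_k>0$ such that

$$\delta_1\le\varepsilon/2,\qquad \delta_k\le\gamma(t_k)/k,\qquad \delta_k/\delta_{k+1}\in\{2,3,\dots\}. \tag{3.2}$$

For $s=-\varepsilon\delta_1/2$, the point $\bar x$ lies in the first set of $P_s(g,\delta_1\psi)$. Its class is nonzero in $H_0(P_0(g,\delta_1\psi))$, because $\{g<0\}=\emptyset$. Thus $(g,\delta_1\psi)$ is not $(\varepsilon\delta_1/2)$-null. Since $2^{N-1}\omega_1=\varepsilon/2$, Lemma 2.5(i) yields a convex combination $\varphi$ for which $(\varphi,\delta_1\psi)$ is not $\omega_1\delta_1$-null.

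Start with $a_1:=0$, and apply $(*)$ successively in contrapositive form with $\omega=\omega_{k+1}$, $\delta=\delta_k$ and $J=\delta_k/\delta_{k+1}$. We obtain vectors $a_k$ with $\|a_{k+1}-a_k\|_1\le\delta_k$ such that, for $\Phi_k:=\varphi+\langle a_k,h\rangle$,

$$(\Phi_k,\delta_k\psi)\ \text{ is not }\omega_k\delta_k\text{-null}. \tag{3.3}$$

The vectors $a_k$ converge to some $a$ with $\|a-a_k\|_1\le2\delta_k$. In particular, $\|a\|_1\le\varepsilon$.

*Step 3: existence of the critical point.* Suppose that $\Phi:=\varphi+\langle a,h\rangle$ has no $\gamma$-critical point in the compact set $S:=\{\|h\|_\infty\le\varepsilon\}$. Take $D,L,c,t_0$ from Lemma 2.2 for $\Phi$ and $S$, and fix $k\ge\max\{L,\varepsilon/c,1/t_0\}$.

Let $x\in\Omega$, $0\le t\le t_k$ and $y:=D(x,t)$. By (3.1),

$$\Phi_k(y)-\Phi_k(x)\le\Phi(y)-\Phi(x)+\tfrac23\omega_k\delta_k,\qquad \delta_k\psi(y)\ge\delta_k\psi(x)-\tfrac13\omega_k\delta_k. \tag{3.4}$$

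Since $\Phi(y)\le\Phi(x)$, the mappings $D(\cdot,t)$, $0\le t\le t_k$, form a homotopy of mappings of pairs

$$P_s(\Phi_k,\delta_k\psi)\to P_{s+\omega_k\delta_k}(\Phi_k,\delta_k\psi)$$

that starts at the inclusion.

We check that $D(\cdot,t_k)$ sends the first set of the source into the second set of the target. Let $\Phi_k(x)<\delta_k\psi(x)+s$. If $x\notin S$, then $\psi(x)=0$, so $x$ already lies in the second set of the source. If $x\in S$, then (3.4) and (3.2) give

$$\Phi_k(D(x,t_k))<s+\varepsilon\delta_k-c\gamma(t_k)+\omega_k\delta_k\le s+\omega_k\delta_k.$$

Hence the inclusion induces zero in homology for every $s$. This contradicts (3.3). □

Choosing for $h$ a finite family of scalarizations of $f$ absorbs the perturbation into the weights.

**Theorem 3.2** (critical points with weights in a prescribed convex set) *Let $\Omega$ be compact, let $\bar z\in f(\Omega)$, and let $\Lambda\subset Z^*$ be nonempty and convex. Suppose that*

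$$\sup_{\lambda\in\Lambda}\langle\lambda,z-\bar z\rangle>0\quad\text{for all }z\in f(\Omega)\setminus\{\bar z\}. \tag{3.5}$$

*Then for every gauge $\gamma$ there are $\lambda_k\in\Lambda$ and $\gamma$-critical points $x_k$ of $\langle\lambda_k,f\rangle$ with $f(x_k)\to\bar z$. If $f^{-1}(\bar z)=\{\bar x\}$, then $x_k\to\bar x$.*

*Proof* Fix $\rho>0$. The set $A:=\{\|f-\bar z\|\ge\rho\}$ is compact. By (3.5) there are $\mu>0$ and $\lambda^1,\dots,\lambda^N\in\Lambda$ such that the functions $h_i:=\langle\lambda^i,f-\bar z\rangle$ satisfy $\max_ih_i\ge\mu$ on $A$. Put

$$\varphi_i:=(1-\kappa)h_i+\frac\kappa N\sum_{j=1}^Nh_j,$$

with $\kappa\in(0,1)$ so small that $|\varphi_i-h_i|\le\mu/3$ on $\Omega$.

Let $\hat x$ minimize $\max_i\varphi_i$. All the $\varphi_i$ vanish on $f^{-1}(\bar z)$, so $\max_ih_i(\hat x)\le\mu/3$. Apply Theorem 3.1 at $\hat x$ with $h=(h_1,\dots,h_N)$ and $\varepsilon<\min\{\kappa/N,\mu/3\}$. It gives a $\gamma$-critical point $x$ of a function $\sum_i w_ih_i$ with

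$$w_i\ge\kappa/N-\varepsilon>0,\qquad \max_ih_i(x)\le\mu/3+\varepsilon<\mu.$$

Thus $\|f(x)-\bar z\|<\rho$, and $x$ is $\gamma$-critical for $\langle\lambda,f\rangle$ with $\lambda:=\sum_i w_i\lambda^i/\sum_i w_i\in\Lambda$. Now let $\rho\downarrow0$. The last assertion follows from compactness. □

We come to the main necessary conditions. They are the weighted-sum counterparts of Theorems 3.3 and 3.8 in [3].

**Theorem 3.3** (exact weighted-sum conditions for super minimizers) *Let $\bar x$ be an isolated local super minimizer of (1.1) with constant $M$, and suppose that $\bar x$ has a compact neighborhood in $\Omega$. Let $\gamma$ be any gauge.*

(i) *For every $v^*\in Z^*$ with $\|v^*\|<1$ there are $x_k\to\bar x$ and $z_k^*\in\Theta^+$ with $\|z_k^*\|\le M$ such that*

$$x_k\ \text{ is a }\gamma\text{-critical point of }\ \langle z_k^*-v^*,f\rangle.$$

(ii) *If $\operatorname{int}\Theta^+\ne\emptyset$, there are $\nu>0$, weights $\lambda_k\in Z^*$, and $\gamma$-critical points $x_k\to\bar x$ of $\langle\lambda_k,f\rangle$ such that*

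$$\|\lambda_k\|\le M+1,\qquad \langle\lambda_k,\theta\rangle\ge\nu\|\theta\|\quad\text{for all }\theta\in\Theta.$$

*Proof* Choose a compact neighborhood $K$ of $\bar x$ on which (1.2) holds and $f$ takes the value $\bar z:=f(\bar x)$ only at $\bar x$. Put

$$\Lambda:=\{z^*-v^*\mid z^*\in\Theta^+,\ \|z^*\|\le M\}. \tag{3.6}$$

The dual formula for the distance to a convex cone and (1.2) give, for $x\in K$,

$$\sup_{\lambda\in\Lambda}\langle\lambda,f(x)-\bar z\rangle=M\operatorname{dist}(f(x)-\bar z,-\Theta)-\langle v^*,f(x)-\bar z\rangle\ge(1-\|v^*\|)\,\|f(x)-\bar z\|. \tag{3.7}$$

So Theorem 3.2 applies on $K$. The resulting points $x_k$ converge to $\bar x$ and are eventually interior to $K$. They are then $\gamma$-critical relative to $\Omega$, which proves (i).

For (ii), take $u^*\in\operatorname{int}\Theta^+$ with $\|u^*\|<1$, and let $\Theta^+$ contain the closed ball of radius $\nu>0$ about $u^*$. Then $\langle u^*,\theta\rangle\ge\nu\|\theta\|$ on $\Theta$. It remains to apply (i) with $v^*=-u^*$. □

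**Corollary 3.4** (Arrow–Barankin–Blackwell theorem without convexity) *Let $\Theta^\#\neq\emptyset$, and let $\gamma$ be a gauge.*

(i) *If $\Omega$ is compact and $\bar x$ is a Pareto minimizer, there are $\lambda_k\in\Theta^\#$ and $\gamma$-critical points $x_k$ of $\langle\lambda_k,f\rangle$ with $f(x_k)\to f(\bar x)$.*

(ii) *If $\bar x$ is an isolated local Pareto minimizer that has a compact neighborhood, there are such $\lambda_k$ and $x_k$ with $x_k\to\bar x$.*

*Proof* If $z-f(\bar x)\notin-\Theta$, separation gives $z^*\in\Theta^+$ with $\langle z^*,z-f(\bar x)\rangle>0$. Adding a small multiple of an element of $\Theta^\#$ to $z^*$ shows that (3.5) holds with $\Lambda=\Theta^\#$. Apply Theorem 3.2, in case (ii) on a small compact neighborhood of $\bar x$. □

Take for $\Omega$ a compact convex subset of $Z$, for $f$ the inclusion, and $\gamma(t)=t$. Critical points are then minimizers, and (i) becomes the classical density theorem [2,9]. The corollary covers the positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, whose interiors are empty.

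**Corollary 3.5** (Lagrange multiplier rule for continuous programs) *Let $\Omega$ be locally compact, for instance a closed subset of $\mathbb R^n$. Let $\bar x$ be a strict local minimizer of the problem with continuous data*

$$\text{minimize }\varphi_0(x)\ \text{ subject to }\ x\in\Omega,\quad\varphi_i(x)\le0\ \ (1\le i\le m),\quad\varphi_i(x)=0\ \ (m<i\le m+r).$$

*Then for every gauge $\gamma$ there are $x_k\to\bar x$ and $\lambda^k\in\mathbb R^{m+r}$ such that $x_k$ is a $\gamma$-critical point on $\Omega$ of the Lagrangian*

$$\varphi_0+\sum_{i=1}^{m+r}\lambda_i^k\varphi_i,$$

*where $\lambda_i^k\ge0$ and $\lambda_i^k\varphi_i(\bar x)=0$ for $i\le m$.*

*Proof* Give the inactive constraints zero multipliers and discard them. Put $f:=(\varphi_0,\dots,\varphi_{m+r})$ and $\Theta:=\mathbb R^{m+1}_+\times\{0\}$. Strict minimality says that $f(x)-f(\bar x)\notin-\Theta$ for all $x\ne\bar x$ near $\bar x$. Apply Corollary 3.4(ii), and divide by the positive weight of $\varphi_0$. □

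Since no constraint qualification is imposed, the multipliers may be unbounded. The points $x_k$ need not satisfy the functional constraints. Both features are already present in the penalty approach to smooth problems [19].

**Example 3.6** (comparison with the coderivative condition) Let $\Omega=\mathbb R$, $\Theta=\mathbb R^2_+$ and $f=(\sigma,\sigma)$, where $\sigma$ is continuous and strictly increasing. This problem has no local Pareto minimizers.

For $\sigma(x)=x^3$, condition (1.3) holds at $0$. If $\sigma'=0$ almost everywhere, it holds at *every* point, because the limiting coderivative has closed graph. In both cases put

$$\gamma(t):=\min_{|y|\le2}\big(\sigma(y)-\sigma(y-t)\big).$$

The deformation $H(y,t)=y-t$ shows that no positive weighted sum has a $\gamma$-critical point in $(-1,1)$. Thus Theorem 3.3(ii) correctly rejects all these points.

**Example 3.7** (isolation and nearby points are needed) Let $\Omega=\mathbb R^2$, $\Theta=\mathbb R^2_+$ and

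$$f(s,y):=\big(y^{1/3},\ -y^{1/3}+y+sy^{4/3}\big).$$

Near the origin, $\max\{f_1,f_2\}\ge|y|^{1/3}/2$ and $\|f\|\le3|y|^{1/3}$. So the origin is a local super minimizer, but it is not isolated. For $\lambda\neq0$ consider

$$\langle\lambda,f\rangle=(\lambda_1-\lambda_2)y^{1/3}+\lambda_2(y+sy^{4/3}).$$

On $\{y\ne0\}$ this function is smooth with nonzero gradient. Near a point with $y=0$, its derivative in $y$ has a fixed sign and is bounded away from zero. Translation in the $y$-direction then gives (2.1) with $\gamma(t)=t$. Hence no nonzero weighted sum has a critical point, and isolation cannot be dropped in Theorem 3.3.

For the restriction of $f$ to the line $s=0$, the origin is an isolated super minimizer. It is still not critical for any nonzero weighted sum. So one cannot require $x_k=\bar x$.

**Remark 3.8** (scope of the exact conditions) For locally Lipschitzian $f:\mathbb R^n\to\mathbb R^m$ and $\gamma(t)=t$, Theorem 3.3(ii) adds nothing to (1.3). Its content lies in non-Lipschitzian data, in smaller gauges, and in general spaces. The sequence $x_k$ depends on $\gamma$. We do not know whether a single sequence can serve all gauges.

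## 4 Approximate conditions and relationships with coderivatives

We now pass to complete spaces, which include closed subsets of arbitrary Banach spaces. The first result says that separate descent for all weighted sums yields a common decrease of the functions, with no loss in the rate.

**Theorem 4.1** (decrease principle) *Let $\Omega$ be complete, let $\bar x\in\Omega$, and let $r,\sigma>0$. Suppose that $|d\varphi|(x)>\sigma$ for all $x\in B(\bar x,r)$ and all convex combinations $\varphi$ of $\varphi_1,\dots,\varphi_N$. Then $g:=\max_i\varphi_i$ satisfies*

$$\inf_{B(\bar x,r)}g\le g(\bar x)-\sigma r.$$

*Proof* Fix $\sigma'\in(0,\sigma)$ and $r'\in(0,r)$, and put $\psi:=\sigma'\max\{r'-d(\cdot,\bar x),0\}$. We first show that $(\varphi,\psi)$ is $0$-null for each convex combination $\varphi$.

Take $D$ from Lemma 2.3 with $A=\{d(\cdot,\bar x)\le r'\}$ and some $\delta\in(0,r-r')$. Put $\kappa:=\delta/(\sigma'r')$ and

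$$T_t(x):=D(x,t\kappa\psi(x)),\qquad 0\le t\le1.$$

Since $\psi$ vanishes outside $A$ and is $\sigma'$-Lipschitzian,

$$\varphi(T_tx)\le\varphi(x)-\sigma t\kappa\psi(x),\qquad(\varphi-\psi)(T_tx)\le(\varphi-\psi)(x).$$

Thus $T_1$ is homotopic to the identity through mappings of the pair $P_s(\varphi,\psi)$ into itself.

On a compact subset $Q$ of $\{\varphi<\psi+s\}$ we have $\varphi-\psi-s\le-\beta$ for some $\beta>0$. This inequality persists under iteration of $T_1$. As long as an iterate of a point of $Q$ lies outside $\{\varphi<s\}$, it therefore satisfies $\psi\ge\beta$, and the next step lowers $\varphi$ by at least $\sigma\kappa\beta$. Since $\varphi<s+\sigma'r'$ on $Q$, some power of $T_1$ maps $Q$ into $\{\varphi<s\}$. Hence $H_*(P_s(\varphi,\psi))=0$ for all $s$.

Lemma 2.5(i) with $\eta=0$ now gives $H_0(P_s(g,\psi))=0$ for all $s$. Let $s>g(\bar x)-\sigma'r'$. Then $\bar x$ lies in $\{g<\psi+s\}$, and so it is joined by a path in this set to a point of $\{g<s\}$.

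If the path stays in $B(\bar x,r)$, its endpoint is a point of that ball with $g<s$. Otherwise the path contains a point at distance $r'$ from $\bar x$, where $\psi=0$ and again $g<s$. Letting $s\downarrow g(\bar x)-\sigma'r'$, $\sigma'\uparrow\sigma$ and $r'\uparrow r$ completes the proof. □

**Theorem 4.2** (approximate weighted-sum conditions for super minimizers) *Let $\Omega$ be complete, and let $\bar x$ be a local super minimizer of (1.1) with constant $M$. Suppose that $f$ maps some neighborhood of $\bar x$ into a compact set, which is automatic if $\dim Z<\infty$. Then for every $v^*$ with $\|v^*\|\le1$ there are $x_k\to\bar x$ and $z_k^*\in\Theta^+$ with $\|z_k^*\|\le M$ such that*

$$\big|d\langle z_k^*-v^*,f\rangle\big|(x_k)\to0.$$

*If $\operatorname{int}\Theta^+\neq\emptyset$, a suitable choice of $v^*$ makes the weights $z_k^*-v^*$ satisfy the bounds in Theorem 3.3(ii).*

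*Proof* Define $\Lambda$ by (3.6), and let $r>0$ be small. By (3.7), $\sup_{\lambda\in\Lambda}\langle\lambda,f-f(\bar x)\rangle\ge0$ on $B(\bar x,r)$. Since $\Lambda$ is bounded and $f(B(\bar x,r))$ is totally bounded, there are $\lambda^1,\dots,\lambda^N\in\Lambda$ with

$$g:=\max_i\langle\lambda^i,f-f(\bar x)\rangle\ge-r^2\quad\text{on }B(\bar x,r).$$

As $g(\bar x)=0$, the conclusion of Theorem 4.1 fails for $\sigma=2r$. Hence $|d\langle\lambda,f\rangle|(x)\le2r$ for some $\lambda\in\Lambda$ and some $x\in B(\bar x,r)$. Let $r\downarrow0$. The last assertion follows as in Theorem 3.3. □

The next result gives a scalarization estimate for the coderivative of every continuous mapping between Euclidean spaces. Recall that $x^*\in D^*f(\bar x)(z^*)$ means that $(x^*,-z^*)$ is a limit of Fréchet normals to the graph of $f$ at points converging to $(\bar x,f(\bar x))$.

**Proposition 4.3** (scalarization estimate for coderivatives) *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, let $x^*\in D^*f(\bar x)(z^*)$, and let $\gamma$ be a gauge. Then there are $x_k\to\bar x$, $x_k^*\to x^*$ and $z_k^*\to z^*$ such that $x_k$ is a $\gamma$-critical point of $\langle z_k^*,f\rangle-\langle x_k^*,\cdot\rangle$.*

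*Proof* By a diagonal argument we may assume that $(x^*,-z^*)$ is a Fréchet normal at $(\bar x,f(\bar x))$. Put $F(x):=(x,f(x))$, and let $\Lambda$ be the closed Euclidean ball of radius $\varepsilon>0$ about $(-x^*,z^*)$. For all $x\ne\bar x$ in a small closed ball about $\bar x$,

$$\sup_{\lambda\in\Lambda}\langle\lambda,F(x)-F(\bar x)\rangle=\varepsilon\|F(x)-F(\bar x)\|-\langle(x^*,-z^*),F(x)-F(\bar x)\rangle>0.$$

Apply Theorem 3.2 to $F$ on this ball, and let $\varepsilon\downarrow0$. □

The last two examples use a common space, suggested by the play operators of hysteresis theory. For a Hilbert space $E$, let $\Omega_E$ consist of the sequences $y=(y_j)_{j\ge1}$ in $E$ that have a limit $h(y)$ and satisfy $\|y_j-h(y)\|\le2^{-j}$ for all $j$. Equip it with the metric

$$d(y,y'):=\Big(\sum_j16^{-j}\|y_j-y_j'\|^2\Big)^{1/2}.$$

For every $j$ we have $\|h(y)-h(y')\|\le2^{1-j}+4^jd(y,y')$. Hence $h$ is uniformly continuous, and $\Omega_E$ is a closed convex subset of a Hilbert space. It is locally compact when $E=\mathbb R$.

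**Example 4.4** (Fréchet subgradients cannot replace the weak slope) Take $E=\mathbb R$ and $\Theta=\mathbb R^2_+$, and put

$$u:=\sum_j2^{-j-1}(y_j-h)^2,\qquad f:=(u-h^2+h,\ u-h^2-h).$$

For $|h|\le1/2$ we have $\max\{f_1,f_2\}\ge u+|h|/2$. It follows that $0$ is an isolated local super minimizer, so Theorem 3.3 applies.

Every weighted sum with $\lambda_1+\lambda_2=1$ has the form $\varphi=u-h^2+ah$. We claim that at every $y\in\Omega_E$

$$\limsup_{y'\to y}\frac{\varphi(y)-\varphi(y')}{d(y,y')}\ge\frac12. \tag{4.1}$$

Suppose first that $|y_j-h|\ge2^{-j-1}$ for some $j$. Moving $y_j$ toward $h$ at unit rate lowers $\varphi$ at an initial rate of at least $4^{-j}/2$, while the speed in the metric is $4^{-j}$. This gives (4.1).

Otherwise, fix $J$ and put $t:=2^{-J-1}$. Add $t$ to all the $y_j$ with $j>J$, or subtract $t$ from all of them. Both resulting points lie in $\Omega_E$, within distance $4^{-J}t$ of $y$. The average of the two changes of $\varphi$ is

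$$\sum_{j\le J}2^{-j-1}t^2-t^2\le-t^2/2.$$

So one of the two quotients in (4.1) is at least $2^{J-2}$. Letting $J\to\infty$ proves the claim.

Consequently, every Fréchet subgradient of $\varphi$, extended by $+\infty$ outside $\Omega_E$, has norm at least $1/2$. Even the approximate weighted-sum rule thus fails for Fréchet subgradients, already for two objectives on a locally compact convex set.

**Example 4.5** (compactness of the range is needed) Take $E=\ell^2$ and

$$Z:=E\times\mathbb R,\qquad\Theta:=\{(z,\tau)\mid\tau\ge\|z\|\},\qquad f:=(h,-\|h\|^2).$$

The cone $\Theta=\Theta^+$ has nonempty interior. Since $\operatorname{dist}(f,-\Theta)\ge(\|h\|-\|h\|^2)/\sqrt2$, the origin is a local super minimizer. Each nonzero $\lambda\in\Theta^+$ is a positive multiple of some $(b,1)$ with $\|b\|\le1$. We show that $\varphi:=\langle b,h\rangle-\|h\|^2$ has weak slope at least $3/4$ everywhere.

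Let $(e_n)$ be the standard basis, and let $\Pi_n$ be the orthogonal projection onto the closed span of $e_n,e_{n+1},\dots$. The set

$$V(y):=\{b-2h(y)\}\cup\{y_j-h(y)\mid j\ge1\}$$

is relatively compact and depends continuously on $y$ in the Hausdorff metric. Therefore the functions $\tau_n(y):=\sup_{v\in V(y)}\|\Pi_nv\|$ are continuous and decrease to $0$. For $s>0$, let $e(y,s)$ be the unit vector in the direction of

$$\sum_n2^{-n}\max\{s/4-\tau_n(y),0\}\,e_n.$$

It is continuous in $(y,s)$, and $|\langle e(y,s),v\rangle|\le s/4$ for all $v\in V(y)$.

Put $h':=h(y)+se(y,s)$, and let $y_j'$ be the projection of $y_j$ onto the closed ball of radius $2^{-j}$ about $h'$. Then $y'\in\Omega_E$ and $h(y')=h'$. From $\|y_j-h'\|^2\le4^{-j}+2s^2$ we get $\|y_j'-y_j\|\le2^js^2$. Hence

$$d(y',y)\le s^2,\qquad\varphi(y')-\varphi(y)=s\langle b-2h(y),e(y,s)\rangle-s^2\le-\tfrac34s^2.$$

Thus $H(y,s^2):=y'$, with $H(y,0):=y$, is a deformation of the form (2.1) with $\gamma(t)=t$ and $c=3/4$. It follows that $|d\langle\lambda,f\rangle|\ge\|\lambda\|/2$ everywhere, for all $\lambda\in\Theta^+$. The conclusion of Theorem 4.2 therefore fails for $v^*=(0,-1/2)$, although both spaces are Hilbert and $\Omega_E$ is closed and convex.

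## References

1. Agrachev, A., Lerario, A.: Systems of quadratic inequalities. Proc. London Math. Soc. **105**, 622–660 (2012)
2. Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games, vol. II, pp. 87–91. Princeton University Press (1953)
3. Bao, T.Q., Mordukhovich, B.S.: Necessary conditions for super minimizers in constrained multiobjective optimization. J. Global Optim. **43**, 533–552 (2009)
4. Borwein, J.M., Treiman, J.S., Zhu, Q.J.: Necessary conditions for constrained optimization problems with semicontinuous and continuous data. Trans. Amer. Math. Soc. **350**, 2409–2429 (1998)
5. Borwein, J.M., Zhuang, D.M.: Super efficiency in vector optimization. Trans. Amer. Math. Soc. **338**, 105–122 (1993)
6. Corvellec, J.-N., Degiovanni, M., Marzocchi, M.: Deformation properties for continuous functionals and critical point theory. Topol. Methods Nonlinear Anal. **1**, 151–171 (1993)
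7. Degiovanni, M., Lucchetti, R., Ribarska, N.: Critical point theory for vector valued functions. J. Convex Anal. **9**, 415–428 (2002)
8. Degiovanni, M., Marzocchi, M.: A critical point theory for nonsmooth functionals. Ann. Mat. Pura Appl. **167**, 73–100 (1994)
9. Gallagher, R.J., Saleh, O.A.: Two generalizations of a theorem of Arrow, Barankin, and Blackwell. SIAM J. Control Optim. **31**, 247–256 (1993)
10. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
11. Hatcher, A.: Algebraic Topology. Cambridge University Press (2002)
12. Ioffe, A., Schwartzman, E.: Metric critical point theory 1. Morse regularity and homotopic stability of a minimum. J. Math. Pures Appl. **75**, 125–153 (1996)
13. Kashiwara, M., Schapira, P.: Sheaves on Manifolds. Springer, Berlin (1990)
14. Katriel, G.: Mountain pass theorems and global homeomorphism theorems. Ann. Inst. H. Poincaré Anal. Non Linéaire **11**, 189–209 (1994)
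15. Komiya, H.: Elementary proof for Sion's minimax theorem. Kodai Math. J. **11**, 5–7 (1988)
16. Kruger, A.Y., Mehlitz, P.: Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness. arXiv:2110.07268 (2021)
17. Lucchetti, R.E., Revalski, J.P., Théra, M.: Critical points for vector-valued functions. Control Cybern. **31**(3) (2002)
18. McClendon, J.F.: Minimax and variational inequalities for compact spaces. Proc. Amer. Math. Soc. **89**, 717–721 (1983)
19. McShane, E.J.: The Lagrange multiplier rule. Amer. Math. Monthly **80**, 922–925 (1973)
20. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)
21. Ngai, H.V., Théra, M.: A fuzzy necessary optimality condition for non-Lipschitz optimization in Asplund spaces. SIAM J. Optim. **12**, 656–668 (2002)
22. Vichery, N.: Homological differential calculus. arXiv:1310.4845 (2013)
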